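# A SHORT PROOF OF CONSISTENCY FOR SEQUENTIAL MODEL AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lan, Ma, Zhao, Wang and Tsai (2018) state that sequential model averaging (SMA) is consistent as the sample size and the number of steps diverge. We show that this statement is false as printed, and give a short proof of a corrected version. The proof applies Jensen's inequality to the $n$-th power of the residual norm, where the BIC weights cancel exactly. The correction adds the eigenvalue condition of the original paper and restricts the number of steps. It also strengthens the bound on the model size by logarithmic factors. Gaussian counterexamples show that none of these changes can be omitted.

*Key words and phrases:* Bayesian information criterion, boosting, consistency, early stopping, sequential model averaging.

## 1. Introduction

Repeated univariate fitting of residuals is a classical approach to regression with many predictors. Jones (1987) proved convergence of such a greedy scheme in Hilbert space. Zhang and Yu (2005) analyzed approximately greedy steps by comparing the iterates with a reference function of controlled $\ell_1$ norm. Bühlmann (2006) proved prediction consistency of $L_2$ boosting in high dimensions, when the coefficients have bounded $\ell_1$ norm and the number of steps grows sufficiently slowly.

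Lan et al. (2018) replaced the best univariate fit by a BIC-weighted average of all univariate fits and the null fit. Their main result, Theorem 5, asserts that the resulting estimator is consistent as $\min\{K,n\}\to\infty$, where $K$ is the number of steps and $n$ is the sample size.

That assertion cannot be proved at its printed strength. Section 3 gives a standard Gaussian design that satisfies all its hypotheses, but for which no choice of $K$ yields consistency. We therefore prove the same conclusion under their eigenvalue condition and two explicit growth conditions.

The argument is brief. Jensen's inequality shows that an SMA step is almost as good as the best univariate step. Divergence of the harmonic series then forces the excess residual sum of squares to vanish. No population version of the algorithm is needed, and neither are limits of individual weights or gaps between correlations. The only outside results used are Bernstein's inequality and a standard bound for sample covariance matrices. The online supplement containing the original proof was not available to us, so our comparisons concern the published article.

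Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. All proofs follow in the Supplementary Materials. The consistency proof is contained in Sections S1 and S2.

## 2. Sequential Model Averaging

### 2.1. Model and algorithm

Let $(Y_i,X_i)$, $1\le i\le n$, be independent and identically distributed, with $Y_i=X_i^\top\beta_0+\varepsilon_i$ and $X_i\in\mathbb R^p$. The error has mean zero and is uncorrelated with $X_i$. The variables $Y_i$ and $X_{ij}$ have mean zero and variance one. The distribution, and the nonrandom quantities $p$, $\beta_0$ and $K$, may depend on $n$.

Write $\mathbb Y$ for the response vector and $\mathbb X$ for the design matrix, with columns $\mathbb X_j$. Put $\Sigma=\operatorname{cov}(X_i)$ and $G=\mathbb X^\top\mathbb X/n$. We use $\|\cdot\|$ for the Euclidean and operator norms, and set $\|y\|_n^2=\|y\|^2/n$.

Let $H_j$ be the orthogonal projection onto $\mathbb X_j$, and let $H_0=0$. Set $\pi_0=\sqrt n\,p$ and $\pi_1=\cdots=\pi_p=1$. Starting from $\mathbb Y_1=\mathbb Y$, step $k$ of SMA computes the univariate slopes and the BIC weights
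$$
\hat\beta_{kj}=\frac{\mathbb X_j^\top\mathbb Y_k}{\|\mathbb X_j\|^2}\quad(1\le j\le p),\qquad
\hat w_{kj}=\frac{\pi_j\|(I-H_j)\mathbb Y_k\|^{-n}}{\sum_{l=0}^p\pi_l\|(I-H_l)\mathbb Y_k\|^{-n}}\quad(0\le j\le p).
$$
If some models fit exactly, they share all the weight. The updates are
$$
\hat\beta^{(k)}=(\hat w_{kj}\hat\beta_{kj})_{1\le j\le p},\qquad
\mathbb Y_{k+1}=\mathbb Y_k-\mathbb X\hat\beta^{(k)},
$$
and the estimator is $\hat\beta^K=\sum_{k=1}^K\hat\beta^{(k)}$, with $\hat\beta^0=0$.

### 2.2. Fitting capability

The two lemmas of this subsection are deterministic. Define
$$
R_k=\|\mathbb Y_k\|_n^2,\qquad c_{kj}=\|H_j\mathbb Y_k\|_n,\qquad c_k=\max_jc_{kj},\qquad \gamma=\frac2n\log(p+\sqrt n\,p).
$$
The best univariate fit would reduce $R_k$ by $c_k^2$.

**Lemma 1.** *For every $k\ge1$,*
$$
\sum_{j=1}^p\hat w_{kj}c_{kj}^2\le R_k-R_{k+1},\tag{2.1}
$$
$$
c_k^2\le R_k-R_{k+1}+\gamma R_1.\tag{2.2}
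$$

Inequality (2.1) is Theorem 2 of Lan et al. (2018), which we reprove. Inequality (2.2) says that averaging loses at most $\gamma R_1$ against the greedy choice. It is an instance of the familiar principle that exponential weights compete with the best candidate at a logarithmic cost; see Cesa-Bianchi and Lugosi (2006).

**Lemma 2.** *Suppose that $1/2\le G_{jj}\le2$ for all $j$. Then, for every $k\ge0$,*
$$
\|\hat\beta^k\|_1^2\le2R_1k.\tag{2.3}
$$
*For $b\in\mathbb R^p$, let $B=1+\|b\|_1^2$, $T=\min\{K,\lfloor1/\gamma\rfloor\}$ and $\Delta=\max\{R_{K+1}-\|\mathbb Y-\mathbb Xb\|_n^2,\,0\}$. Then*
$$
\Delta^2\log(1+T/B)\le32R_1(1+2R_1).\tag{2.4}
$$

Thus SMA fits almost as well as $b$ once $T$ is much larger than $B$. The comparison with $b$ follows Zhang and Yu (2005). Playing square-summable steps against the harmonic series goes back to Jones (1987).

### 2.3. Estimation consistency

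The following conditions are from Lan et al. (2018). We retain their numbering, and label their hypothesis on the weights (W).

- **(C1)** $\log p\le\nu n^\alpha$ for constants $\nu>0$ and $0\le\alpha<1$.
- **(C2)** For fixed $C_1,C_2>0$, both $P(|X_{ij}|>t)$ and $P(|\varepsilon_i|>t)$ are at most $C_1e^{-C_2t^2}$ for all $i$, $j$ and $t>0$.
- **(C5)** There are nonrandom sets $\mathcal M_n\subset\{1,\dots,p\}$ with $|\mathcal M_n|\to\infty$, $|\mathcal M_n|/n\to0$ and $|\mathcal M_n^c|\,\|\beta_{0(\mathcal M_n^c)}\|^2\to0$.
- **(C6)** The eigenvalues of $\Sigma$ lie between constants $\tau_{\min}>0$ and $\tau_{\max}<\infty$.
- **(W)** $\eta_n:=|\mathcal M_n^c|\sup_{k>1}\sum_{j\in\mathcal M_n^c}\hat w_{kj}^2\to_p0$.

Their Theorem 5 claims that (C1), (C2), (C5) and (W) imply $\|\hat\beta^K-\beta_0\|\to_p0$ as $\min\{K,n\}\to\infty$. Condition (C6) is introduced just before that theorem, but is absent from its statement. We restore it and add two conditions.

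- **(C7)** There are nonrandom $b\in\mathbb R^p$ with $\|b-\beta_0\|\to0$ and $(1+\|b\|_1^2)/K\to0$.
- **(C8)** $\min\{K+|\mathcal M_n|,\,p\}\,(\log p+\log^2n)/n\to0$.

Condition (C7) requires enough steps to reach $\beta_0$. Condition (C8) limits overfitting. It puts no upper bound on $K$ when $p\log^2n=o(n)$.

**Theorem 1.** *Under (C1), (C2), (C5)–(C8) and (W), we have $\|\hat\beta^K-\beta_0\|\to_p0$ as $n\to\infty$.*

Condition (W) concerns the output of the algorithm and is hard to check. Over a shorter range of $K$, the same proof dispenses with both (W) and (C5).

**Theorem 2.** *Under (C2), (C6) and (C7), if $K^2\log(np)/n\to0$, then $\|\hat\beta^K-\beta_0\|\to_p0$.*

**Remark 1.** Standardization and (C6) give $\|\beta_0\|^2\le1/\tau_{\min}$. Under (C5), condition (C7) therefore holds whenever $K/|\mathcal M_n|\to\infty$: take $b$ to be $\beta_0$ restricted to $\mathcal M_n$.

**Remark 2.** Suppose that $\beta_0$ consists of the first $p$ terms of a fixed square-summable sequence. Then (C7) holds for every $K\to\infty$, by keeping the first $\lfloor\sqrt K\rfloor$ terms. In this setting, (C1), (C2) and (C6) alone give consistency for every $K\to\infty$ with $K^2\log(np)=o(n)$, and (C1) guarantees that such $K$ exist.

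## 3. Counterexamples

In each example, $\mathcal M_n=\{1,\dots,m\}$, and $\varepsilon_i\sim N(0,1-\|\beta_0\|^2)$ is independent of $X_i$. Except in Example 1, $X_i\sim N(0,I_p)$. Let $\beta^*$ have its first $m$ entries equal to $(2m)^{-1/2}$ and the others equal to zero.

**Example 1 (collinearity).** Take $p=m=\lfloor n^{1/3}\rfloor$, $\beta_0=(1/2,0,\dots,0)^\top$ and any $K\to\infty$. The predictors are independent standard normal, except that $X_{i2}=X_{i1}$.

**Example 2 (too few steps).** Take $p=m=\lfloor n^{1/3}\rfloor$, $\beta_0=\beta^*$ and $K=\lfloor\sqrt m\rfloor$.

**Example 3 (too many steps).** Take $p=\lceil n/2\rceil$, $m=\lfloor n^{1/3}\rfloor$, $\beta_0=0$ and any $K$ that grows sufficiently fast.

**Example 4 (too large a model).** Take $p=\lceil n(\log n)^{1/4}\rceil$, $m=\lfloor n/\sqrt{\log\log n}\rfloor$, $\beta_0=\beta^*$ and any $K$.

**Theorem 3.** *In each of Examples 1–4, conditions (C1), (C2), (C5) and (W) hold, but $P(\|\hat\beta^K-\beta_0\|\ge1/3)\to1$.*

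Among the hypotheses of Theorem 1, Examples 1, 2 and 3 violate only (C6), (C7) and (C8), respectively. Example 4 satisfies (C6), and the failure there is uniform in $K$. Hence the printed theorem cannot be rescued by choosing $K$ or by ordering the limits. The requirement $|\mathcal M_n|=o(n)$ is itself insufficient.

## 4. Concluding Remarks

Consistency of SMA follows from viewing it as a greedy algorithm with a small additive error. Prediction consistency follows as well, since the conditional excess risk at a new observation is at most $\tau_{\max}\|\hat\beta^K-\beta_0\|^2$. Although (C8) cannot be omitted, we do not claim that its logarithmic factors or its upper limit on $K$ are optimal.

## Supplementary Materials

Throughout, $C$ denotes a constant that does not depend on $n$, $j$ or $k$.

### S1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $r_j=(I-H_j)\mathbb Y_k$. Then
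$$
\mathbb Y_{k+1}=\sum_{j=0}^p\hat w_{kj}r_j,\qquad \|r_j\|_n^2=R_k-c_{kj}^2.
$$
Convexity of $\|\cdot\|^2$ gives (2.1), so $R_k$ is nonincreasing. If some $r_j=0$, then $R_{k+1}=0$ and (2.2) is immediate. Otherwise, convexity of $\|\cdot\|^n$ gives
$$
\|\mathbb Y_{k+1}\|^n\le\sum_{j=0}^p\hat w_{kj}\|r_j\|^n
=\frac{\sum_j\pi_j}{\sum_j\pi_j\|r_j\|^{-n}}
\le(p+\sqrt n\,p)\min_j\|r_j\|^n.
$$
Raising this to the power $2/n$ yields $R_k-c_k^2\ge e^{-\gamma}R_{k+1}\ge R_{k+1}-\gamma R_1$. ∎

**Proof of Lemma 2.** Summing (2.1) and (2.2) gives, for every $N$,
$$
\sum_{k\le N}\sum_j\hat w_{kj}c_{kj}^2\le R_1,\qquad \sum_{k\le N}c_k^2\le R_1(1+N\gamma).\tag{S.1}
$$
By the assumption on $G_{jj}$, both $|\hat\beta_{kj}|$ and $|\mathbb X_j^\top\mathbb Y_k|/n$ are at most $\sqrt2\,c_{kj}$. The Cauchy–Schwarz inequality now proves (2.3):
$$
\|\hat\beta^N\|_1\le\sqrt2\sum_{k\le N}\sum_j\hat w_{kj}c_{kj}\le\sqrt{2NR_1}.
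$$

For (2.4), assume $\Delta>0$. For $k\le K$, monotonicity of $R_k$ and convexity of the squared loss give
$$
\Delta\le R_k-\|\mathbb Y-\mathbb Xb\|_n^2
\le\frac2n(b-\hat\beta^{k-1})^\top\mathbb X^\top\mathbb Y_k
\le2\sqrt2\,c_k\|b-\hat\beta^{k-1}\|_1.
$$
Squaring and using (2.3), we obtain
$$
\frac{\Delta^2}{B+k-1}\le16(1+2R_1)c_k^2.
$$
Sum over $k\le T$. The left side sums to at least $\Delta^2\log(1+T/B)$, and $\sum_{k\le T}c_k^2\le2R_1$ by (S.1). ∎

### S2. Proofs of Theorems 1 and 2

In both theorems $\min\{K,p\}\gamma\to0$, and in particular $\gamma\to0$. We use two standard inequalities.

*Bernstein's inequality* (Vershynin (2012, Corollary 5.17)). The mean $\bar\xi$ of $n$ independent centered variables with uniformly subexponential tails satisfies $P(|\bar\xi|>t)\le2\exp\{-n\min(t^2,t)/C\}$. By (C2), this applies to $X_{ij}X_{il}-\Sigma_{jl}$ and to $X_{ij}\varepsilon_i$. A union bound shows that, with probability tending to one,
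$$
\max_{j,l}|G_{jl}-\Sigma_{jl}|+\max_j|\mathbb X_j^\top\varepsilon|/n\le C\sqrt\gamma.\tag{S.2}
$$

*Rudelson's inequality* (in the form of Vershynin (2012, Theorem 5.48)). Independent vectors $V_1,\dots,V_n$ with common second moment matrix $\Gamma$ satisfy
$$
E\Big\|\frac1n\sum_iV_iV_i^\top-\Gamma\Big\|\le\max\{\|\Gamma\|^{1/2}\delta,\delta^2\},\qquad
\delta^2=\frac{C\log n}{n}E\max_i\|V_i\|^2.
$$
Condition (C2) gives $E\max_iX_{ij}^2\le C\log n$. Hence, for any nonrandom index set $S$,
$$
\|(G-\Sigma)_{SS}\|=O_p(\sqrt t+t),\qquad t=|S|\log^2n/n.\tag{S.3}
$$

**A common estimate.** Take $b$ from (C7). For Theorem 1, set its entries outside $\mathcal M_n$ to zero. This preserves (C7), because $\|\beta_{0(\mathcal M_n^c)}\|\to0$. It suffices to show that $v=\hat\beta^K-b$ satisfies $\|v\|\to_p0$.

By (S.2), Lemma 2 applies with probability tending to one. Also $R_1=O_p(1)$, since $ER_1=1$. We have $B=o(K)$ and $B\le1+p\|b\|^2=O(p)$, so $B\gamma\to0$. Thus $T/B\to\infty$, and (2.4) gives $\Delta=o_p(1)$.

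Expanding the square gives
$$
R_{K+1}-\|\mathbb Y-\mathbb Xb\|_n^2=v^\top Gv-\frac2nv^\top\mathbb X^\top\{\varepsilon+\mathbb X(\beta_0-b)\},
$$
and therefore
$$
\tfrac12v^\top Gv\le\Delta+2\|\mathbb X(\beta_0-b)\|_n^2+2\|v\|_1\max_j|\mathbb X_j^\top\varepsilon|/n.
$$
The middle term has expectation at most $2\tau_{\max}\|\beta_0-b\|^2\to0$. With (S.2) and (2.3), we conclude that
$$
v^\top Gv\le o_p(1)+O_p(\sqrt\gamma)\|v\|_1,\qquad \|v\|_1=O_p(\sqrt K).\tag{S.4}
$$
It remains to replace $G$ by $\Sigma$.

**Proof of Theorem 2.** We use the entrywise comparison familiar from the analysis of the Lasso (van de Geer and Bühlmann (2009)). By (S.2) and (S.4),
$$
\tau_{\min}\|v\|^2\le v^\top Gv+O_p(\sqrt\gamma)\|v\|_1^2=o_p(1)+O_p(K\sqrt\gamma)=o_p(1).\qquad∎
$$

**Proof of Theorem 1.** Write $\mathcal M=\mathcal M_n$ and $m=|\mathcal M|$. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

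*Case 1: $p\le2(K+m)$.* By (C8) and (S.3), $p\gamma\to0$ and $\|G-\Sigma\|=o_p(1)$. Since $\|v\|_1\le\sqrt p\,\|v\|$, (S.4) gives
$$
\{\tau_{\min}-o_p(1)\}\|v\|^2\le o_p(1)(1+\|v\|).
$$
Hence $\|v\|\to_p0$.

*Case 2: $p>2(K+m)$.* Now (C8) gives $(K+m)(\gamma+\log^2n/n)\to0$, so $\|\mathbb Xv\|_n=o_p(1)$ by (S.4).

Let $a$ equal $\sum_{k=2}^K\hat\beta^{(k)}$ on $\mathcal M^c$ and zero on $\mathcal M$. By (W), (S.1) and $|\mathcal M^c|>p/2$,
$$
\|a\|^2\le\frac{2\eta_n}{|\mathcal M^c|}\,K\sum_{k\le K}c_k^2=o_p(K/p).
$$
By (S.3), $\|G\|=O_p(1+p\log^2n/n)$. Thus $\|a\|$ and $\|\mathbb Xa\|_n$ are both $o_p(1)$.

Put $u=v-a$, so that $u^\top Gu=o_p(1)$. Outside $\mathcal M$, the vector $u$ equals $\hat\beta^1$. Hence (2.3) gives $\|u_{(\mathcal M^c)}\|_1=O_p(1)$, and $\|u\|_1\le\sqrt m\,\|u\|+O_p(1)$. By (S.2) and (S.3),
$$
|u^\top(G-\Sigma)u|\le\|(G-\Sigma)_{\mathcal M\mathcal M}\|\,\|u\|^2+O_p(\sqrt\gamma)\|u\|_1\|u_{(\mathcal M^c)}\|_1=o_p(1)(1+\|u\|^2).
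$$
Therefore $\tau_{\min}\|u\|^2\le o_p(1)(1+\|u\|^2)$, and $\|v\|\le\|u\|+\|a\|\to_p0$. ∎

### S3. Proof of Theorem 3

This section is not used in the consistency proof. Conditions (C1), (C2) and (C5) are immediate in all four examples. We first prove inconsistency and then verify (W).

**Step 1: inconsistency.** In Example 1, the first two entries of $\hat\beta^K$ are equal. Hence $\|\hat\beta^K-\beta_0\|^2\ge1/8$.

In Example 2, (2.3) gives $|\beta_0^\top\hat\beta^K|=O_p(\sqrt{K/m})=o_p(1)$. Hence $\|\hat\beta^K-\beta_0\|^2\ge1/2-o_p(1)$.

In Example 3, fix $n$. A predictor attaining $c_k$ has weight at least $1/(p+\sqrt n\,p)$, so the first inequality in (S.1) forces $c_k\to0$. Since $\mathbb X$ has full column rank almost surely, $\hat\beta^K$ converges almost surely to the least squares estimator $\tilde\beta$. Thus $\|\hat\beta^K-\tilde\beta\|\to_p0$ whenever $K$ grows sufficiently fast with $n$.

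Now $\|\mathbb X\tilde\beta\|^2\sim\chi_p^2$, so $\tilde\beta^\top G\tilde\beta\to_p1/2$. The Gaussian bound $P(\|\mathbb X\|>\sqrt n+\sqrt p+t)\le2e^{-t^2/2}$ (Vershynin (2012, Corollary 5.35)) gives $P(\|G\|\le3)\to1$. Therefore $\|\tilde\beta\|^2\ge1/6-o_p(1)$.

In Example 4, we use the standard packing argument for sparse regression; compare Raskutti, Wainwright and Yu (2011). Form $m$ disjoint blocks of $L=\lfloor p/m\rfloor$ indices. Consider the $L^m$ permutations of $\beta^*$ having one nonzero entry in each block. At most $2^mL^{m/2}$ of them differ from a given one in at most $m/2$ blocks. Greedy selection therefore gives $N\ge(L/4)^{m/2}$ vectors at mutual distances greater than $2^{-1/2}>2/3$.

The Kullback–Leibler divergence between the sample distributions for two such vectors is $n\|\beta-\beta'\|^2\le n$. Fano's inequality states that, among $N$ distributions with pairwise divergences at most $D$, the average probability of correct identification is at most $(D+\log2)/\log N$. An estimate within distance $1/3$ identifies the true vector. Moreover, SMA commutes with permutations of the predictors, so its error has the same distribution under every permutation of $\beta^*$. It follows that
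$$
\sup_KP(\|\hat\beta^K-\beta^*\|<1/3)\le\frac{n+\log2}{(m/2)\log(L/4)}\to0.
$$

Condition (W) is trivial in Examples 1 and 2, where $\mathcal M_n^c$ is empty. The remaining steps treat Examples 3 and 4, where $n/2\le p\le n^2$.

**Step 2: the initial weights.** Define
$$
x_j=\frac{\mathbb X_j}{\|\mathbb X_j\|},\qquad \theta_k=\frac{\mathbb Y_k}{\|\mathbb Y_k\|},\qquad
\rho_{kj}=x_j^\top\theta_k,\qquad e_{kj}=(1-\rho_{kj}^2)^{-n/2}.
$$
For $j\ge1$, we have $\hat w_{kj}=e_{kj}/Z_k$, where $Z_k=\sqrt n\,p+\sum_{l=1}^pe_{kl}$.

Write $\mathbb X_j=\beta_{0j}\mathbb Y+(1-\beta_{0j}^2)^{1/2}U_j$, where $U_j\sim N(0,I_n)$ is independent of $\mathbb Y$. The cosine $\tilde\rho_j$ between $U_j$ and $\mathbb Y$ has density $\kappa_n(1-t^2)^{(n-3)/2}$, with $\kappa_n\le\sqrt n$. Changing variables with $t=(1-z^{-2/n})^{1/2}$, the density of $\tilde e_j=(1-\tilde\rho_j^2)^{-n/2}$ at $z>1$ is
$$
\frac{2\kappa_n}{nt\sqrt{1-t^2}\,z^2}\le\frac{\sqrt2\,z^{-2+2/n}}{\sqrt{\log z}}.
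$$
Integration gives
$$
P(\tilde e_j>p)\le\frac{C}{p\sqrt{\log p}},\qquad
E(\tilde e_j;\tilde e_j\le p)\le C\sqrt{\log p},\qquad
E(\tilde e_j^2;\tilde e_j\le p)\le\frac{Cp}{\sqrt{\log p}}.
$$
By the union bound and Markov's inequality, $P(\max_j\tilde e_j\le p)\to1$ and
$$
\sum_j\tilde e_j=O_p(p\sqrt{\log p}),\qquad \sum_j\tilde e_j^2=O_p(p^2/\sqrt{\log p}).\tag{S.5}
$$

For $j>m$, we have $e_{1j}=\tilde e_j$. For general $j$, the norms of $\mathbb X_j$, $U_j$ and $\mathbb Y$ are uniformly $\sqrt n\{1+o_p(1)\}$, so
$$
|\rho_{1j}|\le\{1+o_p(1)\}(|\beta_{0j}|+|\tilde\rho_j|).
$$
Here $n\beta_{0j}^2=o(\log n)$ and $n\tilde\rho_j^2\le2\log\tilde e_j=O_p(\log n)$, uniformly in $j$. Hence $\log e_{1j}\le\log\tilde e_j+o_p(\log n)$ uniformly. By (S.5) and (S.2), with probability tending to one,
$$
\sum_je_{1j}\le pn^{0.1},\qquad \max_{j\ne l}|x_j^\top x_l|\le C\sqrt{\log n/n}.\tag{S.6}
$$

**Step 3: all later weights.** We claim that, on the event (S.6) and for large $n$,
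$$
\sum_je_{kj}\le2pn^{0.1},\qquad e_{kj}\le\max\{e_{1j},\,2pn^{-0.3}\}\qquad\text{for all }k,j.\tag{S.7}
$$
Let $f(t)=(1-t^2)^{1-n/2}$ and $\Phi(y)=\sum_jf(x_j^\top y)$. We show by induction that $\Phi(\theta_k)\le pn^{0.1}$. This holds for $k=1$ by (S.6).

Assume it at step $k$, and suppress that index. Then $\rho_j^2\le C\log n/n$ and $e_j\le2f(\rho_j)$. This gives the first bound in (S.7), together with $Z\le2\sqrt n\,p$ and $\sum_{j\ge1}\hat w_j\le2n^{-0.4}$. Put
$$
d=\sum_{j\ge1}\hat w_j\rho_jx_j,\qquad s=\theta^\top d,\qquad h=\frac{d-s\theta}{1-s}.
$$
Then $0\le s\le Cn^{-1.4}\log n$ and $\|h\|\le Cn^{-0.9}\sqrt{\log n}$.

The next residual is a positive multiple of $\theta-d=(1-s)(\theta-h)$. Since $h\perp\theta$, we have $\|\theta-h\|\ge1$, and so
$$
|\rho_{k+1,j}|\le|\rho_j-x_j^\top h|=\frac{|\rho_j-x_j^\top d|}{1-s}.\tag{S.8}
$$
If $|t-\rho_j|\le\|h\|$, then $n|t^2-\rho_j^2|\le Cn^{-0.4}\log n$, so $(1-t^2)^{-n/2}\le2e_j$. Consequently $e_{k+1,j}\le2e_j$ and, for such $t$,
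$$
f''(t)=(n-2)\{1+(n-1)t^2\}(1-t^2)^{-n/2-1}\le Ce_j\,n\log n.
$$
We have $\nabla\Phi(\theta)=(n-2)Zd$ and $d^\top h=(1-s)\|h\|^2$. Thus (S.8) and Taylor's theorem give
$$
\Phi(\theta_{k+1})\le\Phi(\theta-h)
\le\Phi(\theta)-Z\|h\|^2\{(n-2)(1-s)-Cn^{0.6}\log n\}\le\Phi(\theta).
$$
This completes the induction.

For the second bound in (S.7), recall that $e_{k+1,j}\le2e_j$ always holds. It therefore suffices to show that $e_{k+1,j}\le e_j$ whenever $e_j>pn^{-0.3}$. In that case $\hat w_j\ge n^{-0.8}/2$ and $|\rho_j|\ge n^{-1/2}$. By (S.6),
$$
\begin{aligned}
|\rho_j-x_j^\top d|
&\le(1-\hat w_j)|\rho_j|+\sum_{l\ge1,\ l\ne j}\hat w_l|\rho_l|\,|x_j^\top x_l|\\
&\le|\rho_j|-\tfrac12n^{-1.3}+Cn^{-1.4}\log n\le(1-s)|\rho_j|.
\end{aligned}
$$
Now (S.8) gives $e_{k+1,j}\le e_j$, proving (S.7).

Finally, (S.7) implies $e_{kj}^2\le e_{1j}^2+2pn^{-0.3}e_{kj}$. Using $Z_k\ge\sqrt n\,p$ and (S.5), we obtain, on the event (S.6),
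$$
\eta_n\le\frac1{np}\sum_{j>m}\tilde e_j^2+4pn^{-1.2}
=O_p\Big(\frac{p}{n\sqrt{\log p}}\Big)+4pn^{-1.2}.
$$
This tends to zero in probability in Examples 3 and 4, so (W) holds. ∎
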